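# Secant-type methods without a good initial point: the optimal randomized evaluation cost at high accuracy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** This paper determines, up to a constant factor, how many evaluations of $f$ and $f'$ are needed to find one zero of an analytic function to high accuracy when no good initial point is known. The function is $f=pe^h$ in $|z|<2$, where $p$ is a nonconstant polynomial of degree at most $n$ with its zeros in the unit disc, and $|h'|\le n$. For the accuracy $\exp(-3^k)$, with $k$ large and $k\ge(\log n)^4$, the optimal worst-case cost of randomized methods with unlimited memory is proved to be $\Theta\big(k(1+\log n/\log k)\big)$. If $n<k^{1/40}$, then $(1+o(1))k$ evaluations of the pair $(f,f')$ are necessary and sufficient, even for multiple or clustered zeros. Arithmetic is exact, and only evaluations are counted.

*Mathematics Subject Classification:* 65H05, 65Y20, 68Q17.
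*Key words and phrases:* Secant-type methods; Methods with memory; Clusters of zeros; Efficiency index; Lower bounds.

## 1 Introduction

Iterative methods for nonlinear equations are usually ranked by their order of convergence and their number of evaluations per iteration. Reusing old values raises the order at no extra cost. Thus Thukral [12] proposes secant-type methods of order $1+\sqrt3$ that evaluate $f$ and $f'$ at one new point per step. A convenient family of this kind, due to Larkin [7], is

$$x_{j+1}=\frac{(z/f)[Z]}{(1/f)[Z]},\tag{1}$$

where the brackets denote divided differences. The nodes $Z=(x_j,x_j)$ give the Newton method, and $Z=(x_{j-1},x_{j-1},x_j,x_j)$ gives order $1+\sqrt3$. With longer memory the order of interpolatory methods tends to 3 [13]. Brent, Winograd and Wolfe [1] proved that 3 cannot be exceeded with this information. For methods without memory, the Kung–Traub conjecture was recently proved by Colbrook [2].

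This theory predicts that about $k$ steps give the accuracy $\varepsilon=\exp(-3^k)$. It assumes an initial point close to a simple zero, and its constants deteriorate when zeros approach one another. We ask how much of the prediction survives without these assumptions.

For the class of functions in the abstract, and for large $k\ge(\log n)^4$, we prove that the optimal number of steps of a randomized method is

$$\Theta\!\left(k\Big(1+\frac{\log n}{\log k}\Big)\right).\tag{2}$$

The local prediction is asymptotically exact for $n<k^{1/40}$, and it fails for every method when $n\ge16k^2$. In the range of (2), the number of zeros multiplies the cost, because any method can be forced to restart its fast convergence about $\log n/\log k$ times. The lower bound also applies at moderate accuracy. For example, finding one zero of a polynomial of degree at most $n$, with all zeros in the unit disc, to within $2^{-n}$ needs $\Omega(\log^2n/\log\log n)$ evaluations.

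The closest earlier work concerns polynomials. Renegar [11] showed that $\log\log(1/\varepsilon)$ is the correct dependence of the arithmetic cost on $\varepsilon$ for fixed degree. Louis and Vempala [8] find the largest zero of a real-rooted polynomial with $O(\log n\log(1/\varepsilon))$ evaluations. Pan [10] finds all $m$ zeros in an isolated disc, with evaluation bounds that grow at least linearly in $m$.

Our method uses subdivision [14], power sums computed from $f'/f$ [3], iteration on a cluster as if it were a multiple zero [5,11], and the fitting of a few points to power sums [6]. The new feature is a way of combining them that preserves the speed of convergence when a cluster splits into a few parts.

Section 2 gives the definitions. Section 3 constructs the method and proves the upper bound. Section 4 proves a lower bound for all methods that evaluate $f$ and $f'$. Section 5 combines the two.

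## 2 Preliminaries

We write $D(a,r)$ for an open disc, $\bar D(a,r)$ for its closure, and $g=f'/f$. Zeros are counted with multiplicity, logarithms are natural, and implied constants are absolute.

**Definition 1:** The class $\mathcal F_n$ consists of the functions $f=pe^h$ on $D(0,2)$, where $p$ is a polynomial with $1\le\deg p\le n$ and all its zeros in $\bar D(0,1)$, and $h$ is analytic with $|h'|\le n$. The class $\mathcal P_n$ consists of the polynomials $p$ themselves, which may be evaluated anywhere in $\mathbb C$.

**Definition 2:** A *step* evaluates $f$ and $f'$ at one point. A *method* chooses its points and its output by measurable rules, using all earlier values and random numbers. The *cost* $N(\mathcal F,k)$ is the least $q$ such that some method with at most $q$ steps, for every $f\in\mathcal F$, outputs with probability at least $1/2$ a point within $\varepsilon=\exp(-3^k)$ of a zero.

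**Definition 3:** The *uniform efficiency index* is the growth factor of the number of correct digits per evaluation, namely $EI=3^{k/(2N)}$, where $N=N(\mathcal F_n,k)$.

Until the end of Section 3, $k$ is sufficiently large, $k\ge(\log n)^4$, and

$$\ell=\lceil k^{1/4}\rceil,\qquad K=\lceil k^{1/40}\rceil,\qquad J=\ell^3.$$

In particular $n\le e^\ell$.

**Definition 4:** A *box* is a disc $D(c,R)$, $R\le1/10$, with a zero within $R/10$ of $c$. A *cluster* $(c,R,I)$ is a box all of whose zeros lie in $\bar D(c,Re^{-I})$, where $I\ge K\ell$. We call $I$ its *gap*. Its multiset of zeros is denoted by $S$, and we put $m=|S|$ and $d=\operatorname{diam}S$.

**Definition 5:** A finite multiset $T$ is *$G$-sparse* if it lies within distance $e^{-K^4G}\operatorname{diam}T$ of a set of at most $K$ of its own points. These points are called its *centres*.

## 3 Development of the method and cost analysis

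The method alternates between contracting a cluster and splitting it. We first construct its parts. Note that the bound $|h'|\le n$ is preserved when a small disc is magnified to unit size.

### 3.1 Detecting and counting zeros

**Lemma 1:** Let $\theta\ge4$ and $\theta\rho\le1$. Suppose that $f$ is defined on $D(a,\theta\rho)$ and has no zero with $\rho/\theta<|t-a|<\theta\rho$. Then, for $0\le j<q$,

$$\left|\frac1q\sum_{w^q=\rho^q}w^{j+1}g(a+w)-\sum_{f(t)=0,\ |t-a|<\rho}(t-a)^j\right|\le4n(2/\theta)^q.\tag{3}$$

**Proof:** Take $a=0$. An inner zero $t$ contributes $t^j/(1-(t/\rho)^q)$ to the first sum, which is within $2\theta^{-q}$ of $t^j$. The rest of $g$ is analytic and bounded by $3n/(\theta\rho)$ on $|w|\le\theta\rho/2$. Only its Taylor coefficients of index $iq-j-1$, $i\ge1$, contribute. By Cauchy's estimates their total contribution is at most $3n(2/\theta)^q$. ∎

In particular, the number $m$ of a cluster is found in one step, by taking $j=0$, $q=1$ and $\theta=e^{I/2}$.

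**Lemma 2:** Let $D(a,8r)\subset D(0,2)$. There is a test with $O(K\ell^2)$ steps that always answers "no" if $D(a,8r)$ contains no zero. If $\bar D(a,r)$ contains a zero, it answers "yes" with probability at least $1-e^{-K}$.

**Proof:** Scale so that $a=0$ and $r=1$. Evaluate at the roots of unity of order $3\ell$ and at a uniformly random point $w\in D(0,1)$. Answer "yes" if $f$ vanishes at one of these points, or if $|g|>2n$ at a root of unity. Otherwise let $P$ be the polynomial interpolating $g$ at the roots of unity, and put

$$F(z)=\frac{f(z)}{f(w)}\exp\Big(-\int_w^zP\Big),\qquad v=\log|F|.$$

Sample $O(K\ell^2)$ uniform points of $D(0,4)$, and answer "yes" exactly when $|v|>1/10$ at one of them.

If $D(0,8)$ has no zero, then $|g|\le2n$ on $|z|\le7$. Hermite's remainder formula gives $|g-P|=O(n(4/7)^{3\ell})$ on $D(0,4)$, so the answer is "no".

Now let $t$ be a zero with $|t|\le1$. Except with probability $ne^{-4\ell}$, the point $w$ is at least $e^{-2\ell}$ from every zero. Then $v\le e^{O(\ell)}$ on $D(0,4)$, since the coefficients of $P$ are at most $2n$ in modulus. Put $\delta=1/(C\ell)$, with $C$ a large integer. It suffices to show that $E=\{|v|>1/10\}\cap D(0,4)$ has area greater than $\pi\delta^2/2$.

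Suppose not. We use an argument going back to Domar [4]. The subharmonic function $\max(v-1/10,0)$ vanishes outside $E$. By the sub-mean inequality, its supremum on $D(0,s)$ is at most half its supremum on $D(0,s+\delta)$. Iterating $C\ell$ times gives $v\le1/5$ on $D(0,3)$. The Schwarz lemma on $D(t,2)$ now gives $v\le1/5-\log2<-1/10$ on $D(t,1)$. Hence $E$ has area at least $\pi$, a contradiction. ∎

From here to Lemma 7 we assume that no random test errs. The probability of an error is bounded in Theorem 1.

The procedure $\operatorname{Count}(a,\rho)$ covers the annulus $\rho/4\le|z-a|\le4\rho$ by $O(1)$ discs of radius $\rho/64$ centred in it, and tests them. If all answers are "no", it returns the number of zeros in $D(a,\rho)$, found from (3) with $\theta=4$ and $q=2\ell$. Otherwise it returns nothing. It costs $O(K\ell^2)$ steps, and it returns a value whenever there is no zero with $\rho/8\le|t-a|\le8\rho$.

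**Lemma 3:** Let $r\le1/10$, $D(a,2r)\subset D(0,2)$ and $\tau=re^{-3K^5\ell}$. In $O(K^7\ell^3)$ steps one can find either

(a) $K$ disjoint boxes in $D(a,2r)$, or

(b) fewer than $K$ points, each within $\tau$ of a zero, whose closed $\tau$-neighbourhoods cover the zeros in $\bar D(a,r)$.

At the same cost, one can find in any box either $K$ disjoint boxes or a cluster.

**Proof:** For $s=r/100,r/200,\dots$, cover the part of $\bar D(a,r)$ not yet excluded by closed discs of radius $s$ centred in it, and test them. Choose a maximal set $A_s$ of centres with answer "yes" whose mutual distances exceed $200s$. Each point of $A_s$ is within $8s$ of a zero, and every zero in $\bar D(a,r)$ is within $201s$ of $A_s$.

If $|A_s|\ge K$, the discs $D(x,100s)$, $x\in A_s$, give (a). Otherwise exclude everything farther than $201s$ from $A_s$, so that the next level needs $O(K)$ tests. After $O(K^5\ell)$ levels we have $201s\le\tau$, which gives (b).

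For a box $D(c,R)$, apply this to $\bar D(c,R/2)$. In case (b), choose one of the points, $x$, within $R/10+\tau$ of $c$. The $2K$ annuli

$$\tau e^{iK\ell}<|z-x|<\tau e^{(i+1)K\ell},\qquad 1\le i\le2K,$$

lie in $D(c,R/2)$. Each covering disc meets at most two of them. An annulus that meets no covering disc defines a cluster with gap $K\ell$. ∎

### 3.2 The secant-type iteration

**Lemma 4:** In $J+O(K^2\ell^2)$ steps, a cluster $(c,R,I)$ can be replaced by a cluster $(c',R',I')$ inside it, with the same zeros, for which the method establishes one of the following:

(a) $I'\ge3^{J-2}I$;

(b) $I'\ge I$ and $d\ge R'e^{-15I'}$.

**Proof:** Scale so that $c=0$ and $R=e^{2\ell}$. We apply (1) to $f^{1/m}$, evaluating slightly away from each estimate. Put

$$I_j=(3^j+2)I/4,\qquad r_j=e^{-I_j},\qquad c_0=0,\qquad z_j=c_j+r_j.$$

Let $\varphi(z_j)$ be the principal $m$-th root of $f(z_0)/f(z_j)$, and let $\varphi'(z_j)=-\varphi(z_j)g(z_j)/m$. For $0\le j<J$ define

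$$c_{j+1}=\frac{(z\varphi)[Z_j]}{\varphi[Z_j]},\qquad Z_j=(z_0,z_0,\dots,z_j,z_j).\tag{4}$$

If this is undefined or has modulus greater than 1, put $c_{j+1}=0$. Fix $t\in S$. We claim that

$$d\le r_j^5\quad\Longrightarrow\quad|c_j-t|\le e^{-4\ell}r_j.\tag{5}$$

For $j=0$ this follows from $|t|\le e^{2\ell-I}$. Suppose that (5) holds up to $j$, and that $d\le r_{j+1}^5$. Write $f=e^H\prod_{s\in S}(z-s)$, so that $|H'|\le1$ on $|z|\le3$. For $2d<|z-t|\le2$ define

$$\Phi(z)=\frac{\psi(z)\chi(z)}{z-t},\qquad\psi=e^{-(H-H(t))/m},\qquad\chi=\prod_{s\in S}\Big(\frac{z-s}{z-t}\Big)^{-1/m}=1+O\Big(\frac d{|z-t|}\Big).$$

Then $\Phi^mf$ is constant. For $i\le j$ we have $\arg\Phi(z_i)=O(e^{-4\ell})$, which is less than $\pi/(2m)$ in modulus. Hence the data in (4) are those of $\Phi/\Phi(z_0)$, and

$$c_{j+1}-t=\frac{((z-t)\Phi)[Z_j]}{\Phi[Z_j]}.$$

Let $\omega(z)=\prod_{i\le j}(z-z_i)^2$. The divided difference of a function $u$ is the integral of $u/(2\pi i\,\omega)$ over the boundary of the annulus $r_j/4<|z-t|<2$. For both functions above, the outer circle contributes $O(1)$. We have $r_i/2\le|z_i-t|\le2r_i$ and

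$$\prod_{i\le j}r_i^2=r_{j+1}e^{-(4j+1)I/4}\ge r_{j+1}^2.\tag{6}$$

On the inner circle, therefore, $|\omega|\ge\prod(r_i/4)^2\ge r_{j+1}^3$. Replacing $\chi$ by 1 there changes each integral by $O(d\,r_{j+1}^{-4})=O(1)$. The residue theorem now gives

$$\Phi[Z_j]=-1/\omega(t)+O(1),\qquad((z-t)\Phi)[Z_j]=O(1).$$

Thus $|c_{j+1}-t|=O\big(\prod(2r_i)^2\big)$, and (6) proves (5) for $j+1$.

Call $j\ge1$ *accepted* if $\operatorname{Count}(c_j,r_j)=m$, and regard $0$ as accepted. An accepted $j\ge1$ gives the cluster $(c_j,1,I_j)$, with $I_j\ge I$. By (5), a rejected $j$ satisfies $d>r_j^5$.

If $J$ is accepted, we have (a). Otherwise bisection finds an accepted $j$ with $j+1$ rejected, using $O(\log J)$ counts. For $j\ge1$ we get $d>e^{-5I_{j+1}}\ge e^{-15I_j}$. For $j=0$ we keep the original cluster, since $d>e^{-25I/4}\ge Re^{-15I}$. Both cases give (b). ∎

### 3.3 Splitting a cluster

Parts found by subdivision have small gaps, so the iteration would have to start afresh on them. The next lemma uses the large gap of the parent to avoid this loss. Its proof contains a moment comparison of the kind used for mixtures in [15].

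**Lemma 5:** Let $(c,R,I)$ be a cluster with $I<3^k$ and $d\ge Re^{-15I}$. In $O(K^3\ell^2)$ steps one can either

(a) establish that $S$ is not $2K\ell$-sparse, or

(b) partition $S$ among at least 2 and at most $K$ disjoint clusters inside $D(c,R)$. They have radii at most $d$ and a common gap $G$, and either $G=I$ or $S$ is not $2G$-sparse.

**Proof:** Scale so that $c=0$ and $R=1$. Apply (3) with $\theta=1/\rho=e^{I/2}$ and $q=K^6$. This gives the power sums of $S$ of orders up to $2K$ with error at most $\eta=e^{-K^6I/3}$.

For $K\ell\le G\le I$ we describe an *attempt*, which succeeds whenever $S$ is $G$-sparse. Put $\lambda=K^4G$ and $\tau=e^{-\lambda/(3K)}$. Choose a $G$-sparse multiset $T$ of $m$ points in $\bar D(0,e^{-I})$, of diameter $d_T>0$, whose power sums are within $\eta$ of the computed values. This needs no evaluations. If there is no such $T$, the attempt fails.

*Claim.* If $S$ is $G$-sparse, then $T$ exists, and the Hausdorff distance between $S$ and the centres of $T$ is at most $4\tau d_T$.

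Existence is clear, since $S$ qualifies. Magnify again so that $\max(d,d_T)=1$; the magnification is at most $e^{15I}$. For every monic polynomial $u$ of degree at most $2K$ with zeros in $S\cup T$,

$$\Big|\sum_Su-\sum_Tu\Big|\le2\cdot4^Ke^{30KI}\eta\le e^{-\lambda}.$$

The case of degree one shows that the centroids are close, so $S\cup T$ has diameter at most 3. Move each point to a nearest centre of its own multiset. The two sums then differ by at most

$$e^{-\lambda+O(\ell)}.\tag{7}$$

Suppose that a centre $a$ of one multiset has no centre of the other within distance $\tau$. One of the $2K$ annuli $\tau e^{-iK}<|z-a|\le\tau e^{-(i-1)K}$, $1\le i\le2K$, contains no centre of either multiset. Let $u$ be the monic polynomial whose zeros are the centres beyond this annulus. The remaining centres all belong to one multiset, and at each of them $u=u(a)(1+O(Ke^{-K}))$. The difference of the sums is therefore at least

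$$\tfrac12|u(a)|\ge\tfrac12\big(\tau e^{-2K^2}\big)^{2K}=\tfrac12e^{-2\lambda/3-4K^3}.$$

This contradicts (7), because $\lambda\ge K^5\ell$. So the Hausdorff distance is at most $2\tau$. It follows that $d_T\ge1/2$, which proves the claim.

Return to the scale $R=1$. There are fewer than $K^2$ distances between centres of $T$. Hence, for some $s=4\tau d_Te^{2Gi}$ with $0\le i<K^2$, none of them lies in $(s,se^{2G}]$. Also $se^{2G}<d_T/2$. Thus "distance at most $s$" is an equivalence relation on the centres, with at least two classes.

Choose representatives $a_i$ of the classes, and put $R'=se^{2G}/2$. The discs $D(a_i,R')$ are disjoint and lie in $D(0,1)$. The attempt succeeds if the calls $\operatorname{Count}(a_i,R'e^{-G})$ return positive integers with sum $m$.

On success, the triples $(a_i,R',G)$ are clusters that partition $S$. Zeros in different parts are more than $R'$ apart, so $R'\le d$. If $S$ is $G$-sparse, the claim puts every point of $S$ within $2s$ of a representative, and a zero within $s$ of each representative. The attempt then succeeds.

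Consider the $O(k)$ values $G=I,I/2,I/4,\dots$ that are at least $K\ell$. Success at $I$ gives (b). Failure at the smallest value gives (a). Otherwise bisection finds a success at some $G$ and a failure at $2G$, which gives (b). There are $O(\log k)$ attempts, each with at most $K$ counts. ∎

**Lemma 6:** In case (a) of Lemma 5, one can find $K$ disjoint boxes inside the cluster in $O(k)$ further steps.

**Proof:** Keep the scale $R=1$. The first power sum gives a point $a$ within $\eta$ of the centroid of $S$. Then $\rho=\max_{t\in S}|t-a|$ lies in $[d/2,2d]$, so $\log\rho\in[-15I-1,\,2-I]$. We shrink this interval in two stages.

While its length exceeds $e^{3\ell}$, choose $s$ uniformly in its middle third. The probability that some zero has $|\log|t-a|-s|\le2\ell$ is at most $12\ell ne^{-3\ell}\le e^{-K}$, and we regard that event as a test error. Otherwise (3), with $q=1$ and $\theta=e^{2\ell}$, counts the zeros in $D(a,e^s)$ in one step. This decides whether $\rho<e^s$. Since $I<3^k$, the stage takes $O(k)$ steps.

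Next call $\operatorname{Count}(a,e^s)$ at the midpoint $s$. If it returns $m$, then $\rho\le e^s$, and otherwise $\rho\ge e^s/8$. After $O(\ell)$ calls the interval has length at most 5.

We now know $r\le300d$ with $S\subset\bar D(a,r)$. Apply Lemma 3 to this disc. Case (b) of that lemma would make $S$ $2K\ell$-sparse, so we obtain $K$ boxes. ∎

### 3.4 The method

Test a cover of the unit disc by $O(1)$ discs of radius $10^{-3}$. A positive answer gives a first box. The method then runs in *phases*, each starting from a box.

1. Apply Lemma 3. If it returns $K$ boxes, go to item 4. Otherwise it returns a cluster.
2. Perform a *round*. Start a list with the current cluster, unmarked. Repeatedly apply Lemma 4 to an unmarked member. In case (a), mark the result. In case (b), apply Lemma 5 and replace the member by its unmarked parts. Interrupt the round and go to item 4 if the list reaches $K$ members, or if Lemma 5 gives case (a). In the latter case, first obtain $K$ boxes from Lemma 6.
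3. When all members are marked, keep one with the fewest zeros and return to item 2.
4. Choose one of the $K$ disjoint boxes uniformly at random, and start a new phase.

As soon as a cluster with gap at least $3^k$ appears, the method outputs its centre, which is within $\varepsilon$ of a zero.

The following lemma is the key to the cost bound. It says that a split can reduce the gap only if the phase is about to end.

**Lemma 7:** If a round is completed, every final gap is at least $3^{J-2}$ times the initial gap.

**Proof:** By Lemma 4, it suffices to show that every split in the round had $G=I$. Otherwise consider the last split with $G\ne I$, and let $S$ be the multiset that was split. By Lemma 5, $S$ is not $2G$-sparse.

No later operation reduces a gap or increases a radius. So $S$ ends up divided among fewer than $K$ marked clusters, with radii at most $d$ and gaps at least $3^{J-2}G$. The zeros of each have diameter at most

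$$2d\exp(-3^{J-2}G)\le d\exp(-2K^4G).$$

Thus $S$ is $2G$-sparse, a contradiction. ∎

**Theorem 1:** For all sufficiently large $k$ and all $n$ with $k\ge(\log n)^4$,

$$N(\mathcal F_n,k)=O\!\left(k\Big(1+\frac{\log n}{\log k}\Big)\right).$$

If $n<k^{1/40}$, then $N(\mathcal F_n,k)\le k+O(k^{0.93})$.

**Proof:** Let $Y_i$ be the number of zeros in the box chosen at the end of phase $i$. Put $Y_i=0$ if the method has stopped, or a test has erred, before that choice. The $K$ boxes are disjoint and lie in the preceding box, so $\mathbb EY_i\le nK^{-i}$. Put $B=\lceil\log n/\log K\rceil+1$. Then $Y_B\ge1$ has probability at most $1/K$.

We count the steps in at most $B$ phases without errors.

- Item 1 costs $O(K^7\ell^3)=O(k^{0.93})$ per phase.
- A round that does not use Lemma 5 costs $J+O(K^2\ell^2)$. By Lemma 7, a phase has at most $k/(J-2)+1$ such rounds. They cost $k+O(k^{0.8})$ per phase.
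- A round that uses Lemma 5 applies Lemmas 4 and 5 at most $2K$ times. It costs $O(K\ell^3)=O(k^{0.8})$, apart from Lemma 6. It either ends the phase or at least halves the number of zeros in the current disc. Successive discs are nested, so there are at most $B+\log_2n$ such rounds in all.
- Lemma 6 is used at most once per phase and costs $O(k)$.

The total is $O(Bk+k^{0.8}\log n)$, which is the stated bound. We stop the method if it exceeds this budget. It makes $k^{O(1)}$ random tests, and each errs with conditional probability at most $e^{-K}$. Hence it succeeds with probability $1-o(1)$.

If $n<k^{1/40}$, there cannot be $K$ disjoint boxes. There is then only one phase, and Lemma 6 is never used. The same count gives $k+O(k^{0.93})$. ∎

## 4 The established methods and a lower bound

The Newton method, the secant method, the methods compared in [12] and their safeguarded versions are all covered by Definition 2, since one step can simulate an evaluation of $f$ or of $f'$. The following bound therefore applies to all of them.

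Gaussian priors were used for average-case lower bounds in zero-finding in [9]. Here we compose independent Gaussian polynomials, so that they have to be solved one after another.

**Theorem 2:** There is an absolute constant $C$ such that, for all positive integers $k,L,n$ with $(2Lk)^L\le n$,

$$N(\mathcal P_n,k)\ge L\big(k-C\log(2Lk)\big).\tag{8}$$

Moreover, $N(\mathcal F_n,k)\ge k-C\log(2k)$ for all $n$ and $k$.

**Proof:** Put $b=2Lk$, $\sigma=e^{-3b}$, $\Lambda=4^b$ and $\delta=\Lambda\varepsilon^{1/L}$. We may assume $\delta\le1/8$, since otherwise $k=O(\log b)$ and (8) is trivial. Consider a method with $q<Lk$ steps, and treat its output as one more evaluation point.

*The random polynomial.* With independent standard complex Gaussian variables $\xi_{ji}$, define

$$P_j(z)=z^b+\sigma\sum_{i=0}^{b-1}\xi_{ji}z^i,\qquad z_0=z,\qquad z_j=\frac{P_j(z_{j-1})}{\delta}\quad(1\le j\le L),\qquad f(z)=z_L.$$

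The event $\Omega$ that all $|\xi_{ji}|\le b$ has probability at least $0.9$. On $\Omega$,

$$|P_j(z)|\ge\tfrac12\quad(|z|\ge1),\qquad|P_j'(z)|\le\Lambda\quad(|z|\le2).\tag{9}$$

Thus $|z_j|\le2$ implies $|z_{j-1}|<1$. For a zero $t$ of $f$, all the points $t_j$ therefore lie in the unit disc, and $f\in\mathcal P_n$.

Say that $z$ *reaches level $j$* if $|z_0|,\dots,|z_{j-1}|\le2$. If $|x-t|\le\varepsilon$, induction with (9) gives $|x_j-t_j|\le(\delta/\Lambda)^{L-j}\le1$. So a successful output reaches level $L+1$.

*Conditional distribution.* At each evaluation we reveal $P_j(z_{j-1})$ and $P_j'(z_{j-1})$, successively for $j=1,\dots,L$. These values determine $f(z)$ and $f'(z)$. Each is an affine function of the Gaussian coefficients, selected using earlier observations. The conditional law of the coefficients therefore stays Gaussian.

Let $w$ be a new argument of $P_j$, and let $w_1,w_2,\dots$ be its earlier arguments. The polynomial

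$$v(z)=\prod_i\Big(\frac{z-w_i}{1+|w_i|}\Big)^2$$

has degree less than $b$ and coefficient norm at most 1. Adding a multiple of it to $P_j$ changes no earlier observation. So the conditional variance of $P_j(w)$ is at least $\sigma^2|v(w)|^2$. Consequently,

$$|P_j(w)|\ge\frac{\sigma|v(w)|}{3b}\tag{10}$$

except with probability $1/(9b^2)$. There are at most $b^2$ pairs of a level and an evaluation. Hence (10) holds for all of them except with probability $1/9$.

*Progress at one level.* Assume $\Omega$ and (10), and fix $j$. Let $y_1,y_2,\dots$ be the arguments of $P_j$ at the successive evaluation points that reach level $j$. All other arguments have modulus greater than 2. Put

$$\rho_l=\min\{1/2,|P_j(y_1)|,\dots,|P_j(y_l)|\}.$$

Suppose that $w=y_{l+1}$ satisfies $|P_j(w)|<\rho_l/2$. By (9), $|w|<1$ and $|w-y_i|\ge\rho_i/(2\Lambda)$ for $i\le l$. Every other earlier argument $w_i$ satisfies $|w-w_i|/(1+|w_i|)\ge1/3$. Hence (10) gives

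$$\rho_{l+1}\ge e^{-A}\prod_{i=1}^l\rho_i^2,\qquad A=\log\frac{3b}{\sigma}+b\log(6\Lambda)=O(b^2).$$

The same inequality clearly holds if $|P_j(w)|\ge\rho_l/2$. By induction, $\rho_l\ge\exp(-3^{l-1}A)$.

The $l$-th of these points can reach level $j+1$ only if $\rho_l\le2\delta$. This requires $3^{l-1}A\ge3^k/L-\log(2\Lambda)$. Hence at least $k-C\log b$ points reach level $j$, and go no further, before any point reaches level $j+1$.

These sets of points are disjoint for different $j$. So if $q<L(k-C\log b)$, the event that $\Omega$ holds and the method succeeds has probability at most $1/9$. A method as in Definition 2 would make this probability at least $0.45$. This proves (8).

For the last assertion take $L=1$, and replace the leading term $z^b$ by $z$. On $\Omega$ the random part is at most $0.03$ in modulus on $|z|\le3$. By Rouché's theorem there is exactly one zero $t$ in this disc, and $|t|\le0.03$. The quotient $P_1(z)/(z-t)$ is within $0.03$ of 1 there, so Cauchy's estimate gives $f\in\mathcal F_1$. The bounds (9) hold for $|z|\le2$, which is all that one level requires, and the proof is unchanged. ∎

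**Remark 1:** Let $k=\lfloor\log_3(n\log2)\rfloor$ and $L=\lfloor\log n/\log(2k\log n)\rfloor$. Then (8) shows that the accuracy $2^{-n}$ needs $\Omega(\log^2n/\log\log n)$ steps on $\mathcal P_n$.

## 5 Efficiency results

**Theorem 3:** For all sufficiently large $k$ and all $n$ with $k\ge(\log n)^4$,

$$N(\mathcal F_n,k)=\Theta\!\left(k\Big(1+\frac{\log n}{\log k}\Big)\right),\qquad N(\mathcal P_n,k)=\Theta\!\left(\min\Big\{n,\ k\Big(1+\frac{\log n}{\log k}\Big)\Big\}\right).$$

If $n<k^{1/40}$, then $k-O(\log k)\le N(\mathcal F_n,k)\le k+O(k^{0.93})$.

**Proof:** The upper bounds follow from Theorem 1 and from the fact that $n$ steps determine a polynomial in $\mathcal P_n$.

If $n\ge2k$, take $L=\max\{1,\lfloor\log n/(2\log k)\rfloor\}$. Since $2Lk\le k^2$, we have $(2Lk)^L\le n$. Then (8) gives the lower bound $Lk/2$ for $\mathcal P_n$, and hence for $\mathcal F_n$.

If $n<2k$, use the last assertion of Theorem 2 for $\mathcal F_n$. For $\mathcal P_n$, apply (8) with $L=1$ at the lower accuracy given by $\lfloor n/2\rfloor$ in place of $k$. This gives $n/2-O(\log n)$ steps. For bounded $n$, at least one step is needed.

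The final statement combines the last assertions of Theorems 1 and 2. ∎

**Table 1.** Optimal cost and uniform efficiency index on $\mathcal F_n$ as $k\to\infty$.

| Range of $n$ | Number of steps | $EI$ |
|---|---|---|
| $n<k^{1/40}$ | $(1+o(1))k$ | $\sqrt3+o(1)$ |
| $n\ge16k^2$ | at least $(2-o(1))k$ | at most $3^{1/4}+o(1)$ |
| $k\le n\le\exp(k^{1/4})$ | $\Theta(k\log n/\log k)$ | $\exp(\Theta(\log k/\log n))$ |

The second row is (8) with $L=2$. For comparison, a method of order $1+\sqrt3$ with two evaluations has local efficiency index $(1+\sqrt3)^{1/2}\approx1.653$.

**Remark 2:** The constants in Table 1 refer to $f$ and $f'$ being evaluated together. The $\Theta$-estimates also hold when they are evaluated and counted separately.

## 6 Conclusion

The optimal randomized evaluation cost on $\mathcal F_n$ and $\mathcal P_n$ has been determined, up to a constant factor, for large $k\ge(\log n)^4$. When $n<k^{1/40}$, a secant-type iteration with memory attains the limiting order 3 uniformly over $\mathcal F_n$, without a good initial point or any separation of the zeros. When $n\ge16k^2$, no method does.

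The results are asymptotic. The constants are large, and no claim is made about numerical stability or about the arithmetic cost of the fitting problem in Lemma 5. For $k<(\log n)^4$ the lower bound (8) remains valid, but a matching upper bound is not proved here.
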